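\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}

\title{The Entropy Loss of Order-Preserving Secret Sampling under Adversarial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties hold a uniformly random $n$-bit key and a corrupted copy of it. To estimate the error rate, they publish their bits at a secret random set of positions, in the original order. Earlier work measured the resulting leakage by the posterior entropy of a deletion channel, which accounts for one of the two published strings. We treat the full exchange, in which an eavesdropper chooses up to $qn$ errors in advance and sees both strings, and we minimize the Shannon leakage over all non-adaptive sampling distributions and all estimators. Let $m_0=\eps^{-2}\ln(1/\delta)$, with $\eps,\delta$ small and $C/q\le m_0\le n$. We prove that every scheme with accuracy $\eps$ and failure probability $\delta$ leaks $\Omega(qm_0^2/n)$. For fixed $q$, uniform sampling attains this order. A multiscale sampler attains it up to a factor $O(\ln^3(2/q))$ whenever $n/m_0\ge C\ln^3(2/q)$. Thus, for fixed $q$ and small fixed $\delta$, vanishing leakage is possible exactly when $\eps\gg n^{-1/4}$, although accuracy close to $n^{-1/2}$ is possible against an eavesdropper who introduces no errors. The lower bound uses the errors as synchronization marks that can be read through an unknown deletion pattern.
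\end{abstract}

\section{Introduction}

In quantum key distribution, two parties estimate the error rate of their raw key by comparing a sample of its bits in public. Ryan and Christianson \cite{RC} proposed choosing the sampled positions secretly, so that the compared bits might be kept. The value of this proposal depends on how much the comparison reveals.

Atashpendar, Roscoe and Ryan \cite{ARR} formulated the question in terms of a deletion channel. A uniform string $Y$ of length $n$ is restricted to a uniformly random set of $m$ positions, and an observer who sees the subsequence $x$ is left with entropy $H_n(x)$. Atashpendar, Mestel, Roscoe and Ryan \cite{AMRR} proved that, for fixed $m$ and large $n$, the two constant strings minimize this entropy. These strings leak about $m^2/(2n)$ nats. Since they occur with probability $2^{1-m}$, one might hope that this figure is far too pessimistic, especially if the parties are free to choose a better distribution for the positions.

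A comparison, however, involves two strings. The eavesdropper learns which samples disagree, and she may have caused the errors herself. A disagreement then tells her where in the key a sample came from, which makes the published bit more informative. Moreover, the parties need their sample to give a reliable estimate. This leads to the question studied here: what is the least leakage at which the error rate can be estimated to a given accuracy, when the eavesdropper chooses the errors?

We show that, at any constant error rate, the leakage of the constant string is the correct order of magnitude. The eavesdropper can force this much leakage on average against every accurate sampling distribution, and she cannot force a larger order against the uniform one.

\subsection{Results}

Throughout, the key is uniform, the positions are drawn independently of the key and of the errors, and the samples are published in order. The eavesdropper knows the distribution of the positions and chooses at most $qn$ errors. Leakage is the mutual information between the key and the two published strings.

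Let $m_0=\eps^{-2}\ln(1/\delta)$, where $\eps$ and $\delta$ are below an absolute constant and $C/q\le m_0\le n$. Our main result, Theorem~\ref{thm:main}, states that every scheme that estimates the error rate within $\eps$, with failure probability at most $\delta$, leaks at least
\[
c\,q\,\frac{m_0^2}{n}.
\]
There is no restriction on the number of samples or on the dependence between their positions, and the estimator may use the secret positions. Uniform sampling leaks at most $2m_0^2/n$, so for fixed $q$ the minimal leakage is determined up to a constant factor. If $n/m_0\ge C\ln^3(2/q)$, an explicit multiscale sampler matches the lower bound in all parameters, up to a factor $O(\ln^3(2/q))$.

Giving up accuracy gains little. By Theorem~\ref{thm:size}, every distribution on sets of $m$ positions leaks at least $qm^2/n$ divided by a polylogarithmic factor.

For fixed $q$ and small fixed $\delta$, it follows that the leakage can tend to zero if and only if $\eps n^{1/4}\to\infty$. If the eavesdropper introduces no errors, $\eps\gg n^{-1/2}\ln^{3/2}n$ is enough (Corollary~\ref{cor:threshold}).

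\subsection{Structure}

Section~\ref{sec:related} discusses earlier work and the origins of our methods. Section~\ref{sec:framework} defines the model and relates leakage to knowledge of the sampled positions. Section~\ref{sec:main} constructs the attacks and the samplers and derives the main theorems. Section~\ref{sec:conclusion} describes the limits of the model and some open problems.

\section{Related Work}\label{sec:related}

The work following \cite{ARR} has concentrated on the outputs that extremize $H_n(x)$. Minimization by constant strings was proved for one and two deletions in \cite{clustering}. It was proved for fixed $m$ and large $n$ in \cite{AMRR}, using the hidden word statistics of Flajolet, Szpankowski and Vall\'ee \cite{FSV}, which Janson and Szpankowski \cite{JS} later extended to growing patterns. Alternating strings were shown to be maximizers for one deletion by Singhvi, Sabary, Bar-Lev and Yaakobi \cite{SSBY}, and for two by Ma and Zhang \cite{MZ}.

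Averaging the entropy loss over outputs gives the mutual information of the deletion channel with uniform input. Upper bounds appear in \cite{DSV,IPW}, and Jeong and Pernice \cite{JP} proved that the information rate is positive at every deletion probability below one. All these results concern one observed string and uniform or independent deletions. In quantum cryptography, Bouman and Fehr \cite{BF} analyse the accuracy of general sampling strategies, and Pfister et al.\ \cite{PLWC} give attacks on a sifting procedure that samples unevenly. We know of no earlier bound on the leakage of secret sampling that accounts for chosen errors.

Our attack draws on coding for synchronization. Davey and MacKay \cite{DM} recover alignment from a known watermark, and Haeupler and Shahrasbi \cite{HS} recover it by matching against a string with no long self-matching. Guruswami and Li \cite{GL} construct binary codes for arbitrary deletion patterns that do not depend on the codeword. Here the marks must locate samples to within a constant number of typical gaps, although the density of the samples may vary without bound. We achieve this by penalizing alignments by their description length, in the manner of Barron and Cover \cite{BC}, and by fitting the size of the marks to the sampling distribution.

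Our multiscale sampler adapts the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP} and of H\"aggstr\"om and Mossel \cite{HM}, which Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} used to hide a path in noise. We also need the path to support an accurate estimate, for which we use Horvitz--Thompson weights \cite{HT}, and to remain hidden after the mismatches are revealed.

\section{Framework}\label{sec:framework}

\subsection{Masks, Transcripts and Entropy}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $\ln^+t=\ln\max(1,t)$, and $h(s)$ for the Hamming weight of a string $s$. Information is measured in nats. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\paragraph{Samplers} The key $Y$ is uniform on $\{0,1\}^n$. A \emph{sampler} is a random mask $S=\{S_1<S_2<\cdots\}\subseteq[n]$, computed from a secret random seed that is independent of $Y$. Its size may be random. We call $j$ the \emph{index} and $S_j$ the \emph{position} of the $j$th sample.

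\paragraph{Transcripts} Given an error pattern $\eta\in\{0,1\}^n$, the second party holds $Y\oplus\eta$. Both parties publish their restrictions to $S$. This is equivalent to publishing
\[
X=(Y_{S_1},Y_{S_2},\dots)\qquad\text{and}\qquad T=(\eta_{S_1},\eta_{S_2},\dots).
\]
An index $j$ with $T_j=1$ is a \emph{mismatch}.

\paragraph{Leakage} For fixed $\eta$, the string $T$ is independent of $Y$. We define
\[
\Lambda(S,\eta)=I(Y;X,T)=I(Y;X\mid T),\qquad
\Lambda_q(S)=\max_{h(\eta)\le qn}\Lambda(S,\eta).
\]
For a uniform mask of size $m$, we have $\Lambda(S,0)=n\ln2-\E H_n(X)$, the average entropy loss in the model of \cite{AMRR}.

\paragraph{Accuracy} A sampler is \emph{$(\eps,\delta)$-accurate} if some function $\hat p$ of the seed and of $T$ satisfies
\[
\PP\bigl(|\hat p-h(\eta)/n|>\eps\bigr)\le\delta\qquad\text{for every }\eta\in\{0,1\}^n.
\]

\subsection{Building Blocks from Information Theory}

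The first lemma bounds leakage on both sides by the overlap of two independent masks. Its upper bound is the usual second moment calculation; compare \cite{IPW,JP}.

\begin{lemma}\label{lem:overlap}
Let $S$ have fixed size $m$, let $S'$ be an independent copy, and let $O=|\{j:S_j=S'_j\}|$. Then
\[
\tfrac13\E O\le I(Y;Y_S)\le\E[2^O-1].
\]
\end{lemma}

\begin{proof}
The string $Y_S$ is uniform. Bounding relative entropy by $\chi^2$ divergence gives $I(Y;Y_S)\le2^m\PP(Y_S=Y_{S'})-1$. For fixed masks, the partial map $S_j\mapsto S'_j$ is strictly increasing, so it has no cycles other than fixed points. The $m-O$ nontrivial equations $Y_{S_j}=Y_{S'_j}$ therefore form a forest, and they hold with probability $2^{O-m}$. This proves the upper bound.

For the lower bound, encode bits as signs and put $\Pi_{ji}=\PP(S_j=i)$. Then $\|\Pi\|_F^2=\E O$. The row and column sums of $\Pi$ are at most one, so its singular values $s_k$ are at most one. Let $F(x,y)=\frac12x^{\mathsf T}\Pi y$. Since $\E[Y_{S_j}Y_i]=\Pi_{ji}$, we have $\E F(Y_S,Y)=\frac12\E O$.

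Let $X'$ be uniform and independent of $Y$. By $\cosh t\le e^{t^2/2}$, replacing first $X'$ and then $Y$ by standard Gaussian vectors can only increase $\E e^{F(X',Y)}$. Hence
\[
\ln\E e^{F(X',Y)}\le-\frac12\sum_k\ln(1-s_k^2/4)\le\frac16\E O.
\]
The variational inequality $I(Y;Y_S)\ge\E F(Y_S,Y)-\ln\E e^{F(X',Y)}$ completes the proof.
\end{proof}

To prove that a sampler leaks, it is thus enough to guess the positions of its samples.

\begin{lemma}\label{lem:locate}
Let $Z$ be independent of the seed and the key, and let it determine an error pattern of weight at most $qn$. Suppose that a set $W\subseteq[n]\times[n]$ is computed from $(Z,T)$, with $\E|W|>0$. Then
\[
\Lambda_q(S)\ge\frac{\bigl(\E|\{j:(j,S_j)\in W\}|\bigr)^2}{3\,\E|W|}.
\]
\end{lemma}

\begin{proof}
Given $(Z,T)$, the mask has fixed size and is still independent of $Y$. Put $\Pi_{ji}=\PP(S_j=i\mid Z,T)$. Lemma~\ref{lem:overlap} gives $\Lambda_q(S)\ge I(Y;X\mid Z,T)\ge\frac13\E\|\Pi\|_F^2$. The expectation in the numerator is $\E\sum_{(j,i)\in W}\Pi_{ji}$. By Cauchy--Schwarz, its square is at most $\E|W|\cdot\E\|\Pi\|_F^2$.
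\end{proof}

For upper bounds we reveal most of the seed and examine a few samples at a time. For a set $A$ of indices, write $S_A=(S_j)_{j\in A}$, and similarly for other sequences.

\begin{lemma}\label{lem:resample}
Let $S$ have fixed size $m$.
\begin{enumerate}
\item[(a)] Fix $\eta$ and a value $t$ of $T$. Partition $[m]$ into $P_1,P_2,\dots$, and let $R_k$ be a function of the seed that determines the positions indexed by $P_1\cup\dots\cup P_{k-1}$. Then
\[
I(Y;X\mid T=t)\le\sum_kI(Y;X_{P_k}\mid R_k,T=t).
\]
\item[(b)] For every event $E$ determined by the seed,
\[
\PP(E)\,I(Y;X\mid E)\le\max_s\sum_{\emptyset\ne A\subseteq[m]}\PP(S_A=s_A).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The string $X$ is uniform given the seed. The left side of (a) therefore equals
\[
\sum_k\bigl(|P_k|\ln2-H(X_{P_k}\mid Y,X_{P_1},\dots,X_{P_{k-1}},T=t)\bigr).
\]
The pair $(Y,R_k)$ determines the earlier parts of $X$, so conditioning on it instead can only decrease each entropy. This gives (a).

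For (b), apply Lemma~\ref{lem:overlap} to the law of $S$ given $E$. Note that $2^O-1$ counts the nonempty sets $A$ with $S_A=S'_A$. Now fix $S'=s$ and use $\PP(E)\PP(S_A=s_A\mid E)\le\PP(S_A=s_A)$.
\end{proof}

\section{Estimating Leakage using Synchronization}\label{sec:main}

The eavesdropper divides the key into cells and encodes a random label in the errors of each cell. She then aligns the mismatches with the sequence of labels. We first show that a good alignment forces leakage, and then construct labels for which one exists. Throughout this section, $0<q\le1$.

\subsection{Synchronizing with an Unknown Mask}

Fix disjoint intervals $J_1<\dots<J_N$ of $[n]$, called \emph{cells}, each of length at most $\ell$. Cell $v$ receives a uniform label $z_v$ from a finite set $\mathcal Z$, and a random error pattern whose law depends on $z_v$. These choices are independent across cells and independent of the seed and the key. There are no errors outside the cells, and the total weight is always at most $qn$.

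Cut the indices into consecutive \emph{windows} of size $D$. Window $u$ is $\{(u-1)D+1,\dots,uD\}$, for $uD\le|S|$. A fixed rule assigns to window $u$ two lists $\mathcal L_u^-,\mathcal L_u^+\subseteq\mathcal Z$, each of size at most $e^{-b}|\mathcal Z|$. The first depends only on the entries of $T$ before the window, and the second only on those after it.

An \emph{alignment} is a possibly empty sequence $\mu=((u_1,v_1),\dots,(u_k,v_k))$ of window--cell pairs, strictly increasing in both coordinates. It is \emph{consistent} if $z_{v_t}\in\mathcal L_{u_t}^-\cap\mathcal L_{u_t}^+$ for all $t$. With $u_0=v_0=0$, put $|\mu|=k$ and
\[
\cost(\mu)=2\sum_{t=1}^k\bigl(1+\ln(u_t-u_{t-1})+\ln(v_t-v_{t-1})\bigr),
\qquad
\sigma=\E\max_{\mu\text{ consistent}}\Bigl(|\mu|-\frac8b\cost(\mu)\Bigr).
\]
The maximum is nonnegative, because the empty alignment is consistent.

\begin{lemma}\label{lem:sync}
If $b\ge8$ and $\sigma\ge e^{-b/4}$, then $\Lambda_q(S)\ge D\sigma/(12\ell)$.
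\end{lemma}

\begin{proof}
Fix $S$ and an alignment $\mu$. Call a pair $(u,v)$ \emph{wrong} if some sample of window $u$ lies outside $J_v$, and let $w(\mu)$ be the number of wrong pairs.

If a sample of window $u$ lies to the left of $J_v$, then so do all samples before that window. In this case $\mathcal L_u^-$ is determined by the cells before $v$. Expose the cells from left to right. Each pair of this kind involves a new cell, and it satisfies $z_v\in\mathcal L_u^-$ with conditional probability at most $e^{-b}$. The same argument, run from right to left, applies to pairs with a sample to the right of $J_v$. One of the two kinds accounts for at least half of the wrong pairs, so
\[
\PP(\mu\text{ is consistent}\mid S)\le e^{-bw(\mu)/2}.
\]
Since $e^{-2}(\pi^2/6)^2<1/2$, summing over the increments of $\mu$ gives $\sum_{\mu\ne\emptyset}e^{-\cost(\mu)}\le1$. Therefore
\begin{equation}\label{eq:kraft}
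\E\sum_{\substack{\mu\text{ consistent}\\w(\mu)\ge1}}\exp\Bigl(\frac b4w(\mu)-\cost(\mu)\Bigr)\le e^{-b/4}.
\end{equation}

Let $\hat\mu$ attain the maximum in the definition of $\sigma$, with ties broken by a fixed rule. It is a function of the labels and of $T$. Using $x\le e^x$ when $w(\hat\mu)\ge1$, we obtain from \eqref{eq:kraft} that $\E[\frac b4w(\hat\mu)-\cost(\hat\mu)]\le e^{-b/4}$. Hence
\[
\E w(\hat\mu)\le\frac12\bigl(\E|\hat\mu|-\sigma\bigr)+\frac4be^{-b/4}\le\frac12\E|\hat\mu|.
\]
Let $W$ be the union, over $(u,v)\in\hat\mu$, of the products of window $u$ with $J_v$. Then $\E|W|\le D\ell\,\E|\hat\mu|$, and each pair that is not wrong contributes $D$ indices with $(j,S_j)\in W$. Lemma~\ref{lem:locate} gives $\Lambda_q(S)\ge D\,\E|\hat\mu|/(12\ell)$, and $\E|\hat\mu|\ge\sigma$.
\end{proof}

\subsection{Writing Labels as Error Densities}

Fix an integer $Q$. To \emph{write} a level $z\in[Q]$ on an interval of length $\lambda$, place $\lfloor zq\lambda/Q\rfloor$ errors on a uniformly random subset of it. Writing levels on disjoint intervals uses at most $qn$ errors in total. The \emph{reading} of a window with $k$ mismatches is an integer nearest to $Qk/(qD)$. Its distribution does not depend on how the samples are spaced within the interval.

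\begin{lemma}\label{lem:read}
Suppose that $qD\ge2^{12}Q^2$. If all samples of a window lie in an interval on which $z$ is written, then its reading equals $z$ with probability at least $1-2^{-8}$, conditionally on $S$ and $z$.
\end{lemma}

\begin{proof}
The number of mismatches is hypergeometric with variance at most $qD$. Its mean differs from $zqD/Q$ by at most $D/\lambda\le1$. A wrong reading thus requires a deviation of at least $qD/(4Q)$ from the mean. By Chebyshev's inequality, this has probability at most $16Q^2/(qD)$.
\end{proof}

\subsection{Leakage of Accurate Samplers}

For an integer $g\le n$, cut $[n]$ from the left into $\lfloor n/g\rfloor$ \emph{segments} of length $g$ and a remainder. Call $S$ \emph{$g$-spread} if the expected number of segments containing no sample is at most $n/(8g)$. This is the only consequence of accuracy that we need.

\begin{lemma}\label{lem:spread}
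There is an absolute constant $C_1$ with the following property. If $\eps,\delta\le c$ and $C_1\eps^2n/\ln(1/\delta)\le g\le n$, then every $(\eps,\delta)$-accurate sampler is $g$-spread.
\end{lemma}

\begin{proof}
We use the standard lower bound for binomial tails, a consequence of Stirling's formula. There are absolute constants $c_0,C_0>0$ such that a sum $V$ of $k\ge1$ independent uniform signs satisfies $\PP(V>t)\ge c_0e^{-C_0t^2/k}$ for $0\le t\le k/2$.

Suppose that $S$ is not $g$-spread. There are at most $n/g$ segments, so with probability at least $1/16$ at least $k=\lceil n/(16g)\rceil$ of them are empty. Let $\eta$ be constant on each segment, with independent uniform values, and zero on the remainder. Condition on a seed that leaves $k$ segments empty, and on the values of all segments other than these $k$. The estimate is now fixed, while $h(\eta)$ is a constant plus $gV/2$. By symmetry, the estimate fails with probability at least $\PP(V>2\eps n/g)$.

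For $\eps\le1/64$ we have $2\eps n/g\le k/2$. Taking $C_1=128C_0$ gives
\[
\delta\ge\frac{c_0}{16}\exp(-64C_0\eps^2n/g)\ge\frac{c_0}{16}\sqrt\delta,
\]
which is false for small $\delta$.
\end{proof}

Being spread places no upper bound on the number of samples in a cell. A sampler could try to drown the labels by taking enormously many samples from a few cells. The next proof chooses the window size so that either such cells are too rare to matter, or they carry the alignment themselves.

\begin{proposition}\label{prop:spread}
If $S$ is $g$-spread and $g\le cqn$, then $\Lambda_q(S)\ge cqn/g^2$.
\end{proposition}

\begin{proof}
Let $a\ge4$ be an integer constant, to be chosen below. For $k\ge0$, put
\[
Q_k=2^{a(a+k)},\qquad D_k=2^{12}\lceil1/q\rceil Q_k^2.
\]
Starting from the left, form $N=\lfloor n/\ell\rfloor$ consecutive cells of length $\ell=8D_0g$. The hypothesis on $g$, with $c$ small in terms of $a$, ensures that $\ell\le n$. Thus $N\ge n/(2\ell)$.

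\emph{Choice of the window size.} Let $n_v$ be the number of samples in cell $v$, and let $\phi_k$ be the expected fraction of cells with $n_v\ge4D_k$. A cell with $n_v<4D_0$ contains at least $4D_0$ empty segments. The expected number of such cells is at most $n/(32gD_0)\le N/2$, so $\phi_0\ge1/2$.

Only finitely many $\phi_k$ are nonzero. Choose $k$ maximizing $2^k\phi_k$, and write $\phi,Q,D$ for $\phi_k,Q_k,D_k$. Then $\phi\ge2^{-k-1}$, and $\phi_{k+i}\le2^{-i}\phi$ for $i\ge0$. Since $D_{k+i+1}=4^aD_{k+i}$, it follows that
\begin{equation}\label{eq:logmoment}
\E\sum_v\ln^+\frac{n_v}{4D}\le a\ln4\sum_{i\ge0}N\phi_{k+i}\le3aN\phi.
\end{equation}

\emph{A consistent alignment.} Write an independent uniform label from $[Q]$ on each cell. Let $\mathcal L_u^\pm$ consist of the reading of window $u\pm1$, if that window exists and its reading lies in $[Q]$, and let it be empty otherwise. We may take $b=\ln Q=a(a+k)\ln2\ge8$.

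Each cell $v$ with $n_v\ge4D$ contains three consecutive windows. Let $u$ be the middle one of the first such triple, and include $(u,v)$ in $\mu$ if both outer windows are read correctly. This alignment is consistent. By Lemma~\ref{lem:read}, $N\phi/2\le\E|\mu|\le N\phi$.

\emph{Its cost.} Put $\Delta_t=v_t-v_{t-1}$ and $n_0=0$. The samples with indices in $(u_{t-1}D,u_tD]$ lie in cells $v_{t-1},\dots,v_t$, of which there are at most $2\Delta_t$. Hence
\[
\ln(u_t-u_{t-1})\le\ln(8\Delta_t)+\sum_{v=v_{t-1}}^{v_t}\ln^+\frac{n_v}{4D}.
\]
Each cell occurs in at most two of these sums. Also $\ln\Delta_t\le\ln(1/\phi)+\phi\Delta_t$ and $\sum_t\Delta_t\le N$. Together with \eqref{eq:logmoment} and $\ln(1/\phi)\le k+1$, this gives
\[
\E\cost(\mu)\le C(a+k)N\phi,
\]
where $C$ does not depend on $a$. Consequently $\sigma\ge\bigl(\frac12-\frac{8C}{a\ln2}\bigr)N\phi$. Fix $a$ large enough that $\sigma\ge N\phi/4$.

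Now $\sigma\ge2^{-k-3}\ge e^{-b/4}$, so Lemma~\ref{lem:sync} applies. As $D\phi\ge D_0/2$, we conclude that
\[
\Lambda_q(S)\ge\frac{DN\phi}{48\ell}\ge\frac{D_0n}{192\ell^2}\ge\frac{cqn}{g^2}.\qedhere
\]
\end{proof}

\subsection{Leakage of Arbitrary Samplers}

A sampler that need not be accurate can leave most cells empty, and a single error density may then be too little to identify a cell. We use longer labels, whose coordinates are scattered over smaller subcells.

\begin{proposition}\label{prop:arbitrary}
Every sampler of fixed size $m\ge1$ satisfies
\[
\Lambda_q(S)\ge\frac{c\,q\,m^2}{n\ln^{20}(2n/(qm))}.
\]
\end{proposition}

\begin{proof}
Put $K=n/m$ and $L=L_0+\lceil\log_2(K/q)\rceil$, where $L_0$ is a sufficiently large absolute integer. It suffices to prove $\Lambda_q(S)\ge cqm/(KL^{20})$. In Lemma~\ref{lem:overlap} we always have $\E O\ge m/n$, so $\Lambda(S,0)\ge1/(3K)$. We may therefore assume that $qm\ge L^{16}$. Set
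\[
r=L^2,\qquad G=L^4,\qquad Q=L^5,\qquad D=\lceil L^{11}/q\rceil.
\]
Lemma~\ref{lem:read} applies, and the number of windows is $U\ge m/(2D)\ge L^5/4$.

\emph{Two common scales.} The \emph{span} of a set of samples is the length of the smallest interval containing their positions. Its \emph{scale} is the least power of two that is at least $256$ times its span.

Fix $S$. At least half of the windows have span at most $2n/U\le4DK$, and such spans allow at most $2L$ scales. Hence at least $U/(4L)$ of these windows share one scale $\lambda$. Keep every 513th of them. Each has span greater than $\lambda/512$, so no interval of length $\lambda$ meets two kept windows.

Group the kept windows into consecutive \emph{batches} of $2r+1$, discarding any remainder. There are $U'\ge cU/L^3$ batches. At least half of them both have span at most $4n/U'$ and extend over at most $4U/U'\le G$ of the original windows. These again have at most $2L$ possible scales. Select the most common scale $\ell$ and keep every 513th batch of that scale. Discarding further batches if necessary, we obtain exactly $M=\lceil cU/L^4\rceil$ batches, no two of which meet the same interval of length $\ell$. Moreover,
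\[
\lambda\le\ell\le CL^3DK.
\]
The pair $(\lambda,\ell)$ depends on $S$, but some value of it has probability at least $1/(4L^2)$. Fix that value, and call $S$ \emph{good} when it occurs.

\emph{The error pattern.} Cut $[n]$ into cells by a grid of mesh $\ell$ with a uniformly random integer shift. Cut the cells into subcells by the grid of mesh $\lambda$ with the same shift. Give each cell a uniform label in $[Q]^r$. Each subcell independently picks a uniform coordinate in $[r]$, and the corresponding entry of the label is written on it.

Let $\mathcal L_u^-$ contain the labels for which at least $r/8$ coordinates have values among the readings of the at most $G$ windows immediately before $u$. Define $\mathcal L_u^+$ in the same way from the windows after $u$. The fraction of labels in either list is at most $2^r(G/Q)^{r/8}\le e^{-r}$, so we take $b=r$.

\emph{A consistent alignment.} Fix a good $S$ and one of its $M$ batches, with middle window $u$. Three things can go wrong.
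\begin{itemize}
\item A cell boundary cuts the batch. This has probability at most $2^{-8}$.
\item More than $r/8$ of its other $2r$ windows are cut by a subcell boundary or misread. Each is cut or misread with probability at most $2^{-7}$, so this has probability at most $1/8$ by Markov's inequality.
\item On one side of $u$, the subcells containing the first samples of the $r$ windows pick fewer than $r/4$ distinct coordinates. These subcells are distinct, so a union bound over subsets of $[r]$ gives probability at most $2\cdot2^r4^{-r}$.
\end{itemize}
With probability at least $1/2$, none of these occurs. The batch then lies in one cell $v$, and at least $r/8$ coordinates of $z_v$ are read on each side of $u$. The pairs $(u,v)$ obtained in this way form a consistent alignment $\mu$ with $\E[|\mu|\mid S]\ge M/2$.

This alignment has at most $M$ pairs, and all its coordinates are at most $n$. Applying $\ln\Delta\le\ln(n/M)+M\Delta/n$ to each increment gives $\cost(\mu)\le CLM$, because $n/M\le CL^4DK$. Thus $\frac8b\cost(\mu)\le M/4$. Averaging over $S$, we find a fixed shift for which $\sigma\ge M/(16L^2)\ge e^{-b/4}$. By Lemma~\ref{lem:sync},
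\[
\Lambda_q(S)\ge\frac{DM}{192L^2\ell}\ge\frac{cm}{L^9DK}\ge\frac{cqm}{KL^{20}}.\qedhere
\]
\end{proof}

\subsection{Samplers with Small Leakage}

\subsubsection{Uniform Sampling}

The following bound holds for every error pattern.

\begin{proposition}\label{prop:uniform}
A uniformly random mask of size $m$ satisfies $\Lambda_1(S)\le2m^2/n$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:resample}(a) with parts $\{j\}$ and $R_j=(S_i)_{i\ne j}$. Given $R_j$, the position $S_j$ is uniform among $\Delta_j=S_{j+1}-S_{j-1}-1$ values, where $S_0=0$ and $S_{m+1}=n+1$. All entries of $T$ other than $T_j$ are then fixed. By Lemma~\ref{lem:resample}(b), each of the two values of $T_j$ contributes at most $1/\Delta_j$. Hence $\Lambda(S,\eta)\le2\sum_j\E[1/\Delta_j]$.

The sum of $1/\Delta_j$ over all masks is the number of possible values of $R_j$. This equals the number of masks with $S_j=S_{j-1}+1$, which is $\binom{n-1}{m-1}$. Thus $\E[1/\Delta_j]=m/n$.
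\end{proof}

\subsubsection{Multiscale Sampling}

To gain from a small error rate, we take one sample from each of $m$ intervals whose boundaries are perturbed at many scales. Let $L=\lceil\log_2(2/q)\rceil$, let $m$ be a multiple of $2^L$, and suppose that $K=n/m\ge16L^3$.

A \emph{block} is a set of indices $B=\{s2^k+1,\dots,(s+1)2^k\}\subseteq[m]$, with integers $s\ge0$ and $0\le k\le L$. The blocks form binary trees whose \emph{roots} have size $2^L$. For $k\ge1$, let $\psi_B(t)$ be the distance from $t$ to the complement of the real interval $(s2^k,(s+1)2^k)$.

The seed consists of independent variables $\xi_B$, uniform on $[-K/(2L),K/(2L)]$, and $\tau_j$, uniform on $(0,1]$. Define
\[
f(t)=Kt+\sum_{|B|\ge2}\xi_B\psi_B(t),\qquad
\nu_j=\lfloor f(j)\rfloor-\lfloor f(j-1)\rfloor,\qquad
S_j=\lfloor f(j-1)\rfloor+\lceil\tau_j\nu_j\rceil.
\]
We have $f(0)=0$ and $f(m)=n$, and $f$ is affine between consecutive integers with slope in $[K/2,3K/2]$. Hence the \emph{strata} $(\lfloor f(j-1)\rfloor,\lfloor f(j)\rfloor]$ partition $[n]$, and
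\begin{equation}\label{eq:strata}
K/4\le\nu_j\le2K,\qquad|S_j-f(j-1+\tau_j)|<1.
\end{equation}

\begin{proposition}\label{prop:multiscale}
This sampler is $(\eps,2e^{-\eps^2m})$-accurate for every $\eps>0$, and $\Lambda_q(S)\le108\,qL^3m^2/n$.
\end{proposition}

\begin{proof}
\emph{Accuracy.} Given $f$, the samples are independent and uniform in their strata. The estimator $\hat p=\frac1n\sum_j\nu_jT_j$ therefore has conditional mean $h(\eta)/n$. Hoeffding's inequality \cite{Hoeffding} bounds its failure probability by $2\exp(-2\eps^2n^2/\sum_j\nu_j^2)$. This is at most $2e^{-\eps^2m}$, since $\sum_j\nu_j^2\le2Kn$.

\emph{Unpredictability within a block.} For a block $B$, let $R_B$ consist of all seed variables except the $\xi_{B'}$ with $B'\subseteq B$ and the $\tau_j$ with $j\in B$. It determines the position of every sample whose index is outside $B$. For $j\in B$, put $d=\min(j-\min B,\max B-j)$. We claim that, for every $i$,
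\begin{equation}\label{eq:onepoint}
\PP(S_j=i\mid R_B)\le\pi(j,B):=\frac{4L}{K(1+d)}.
\end{equation}
If $d=0$, the randomness of $\tau_j$ gives the bound $4/K$. If $d\ge1$, the coefficient of $\xi_B$ in $f(j-1+\tau_j)$ is at least $d$. Given all other variables, \eqref{eq:strata} shows that $S_j=i$ confines $\xi_B$ to an interval of length $2/d$. This has probability at most $2L/(Kd)$, proving the claim.

Summing the harmonic series gives $\sum_{j\in B}\pi(j,B)\le\beta:=8L^2/K$, and $L\beta\le1/2$.

Now let $A=\{a_1<\dots<a_k\}\subseteq B$. Put $B_1=B$, and for $t\ge2$ let $B_t$ be the largest block containing $a_t$ but not $a_{t-1}$. Then $B_t\subseteq B$, and $R_{B_t}$ determines $S_{a_1},\dots,S_{a_{t-1}}$. Applying \eqref{eq:onepoint} for $t=k,\dots,1$ yields $\PP(S_A=s_A\mid R_B)\le\prod_t\pi(a_t,B_t)$. Given $a_{t-1}$, there are at most $L$ choices for $B_t$. Hence, for every $s$,
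\begin{equation}\label{eq:manypoints}
\sum_{\emptyset\ne A\subseteq B}\PP(S_A=s_A\mid R_B)\le\beta\sum_{k\ge1}(L\beta)^{k-1}\le2\beta.
\end{equation}

\emph{Conditioning on the mismatches.} Fix $\eta$ with $h(\eta)\le qn$. For each value of $T$, partition the indices as follows. First list the mismatches as singletons, and associate with each the largest block in which it is the only mismatch. Then list the maximal blocks without mismatches, and associate each with itself. Every part is preceded only by parts outside its associated block $B$. We may therefore apply Lemma~\ref{lem:resample}(a), conditioning on $R_B$ for that part.

Call $B$ \emph{active} if it is a root or its sibling contains a mismatch. This property is determined by $R_B$, and every associated block is active. Given $R_B$, conditioning on $T$ is the same as conditioning on $T_B$. Average over $T$ and collect the terms belonging to one active block, with $R_B$ fixed.

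The part $B$ occurs on the event $T_B=0$. By Lemma~\ref{lem:resample}(b) and \eqref{eq:manypoints}, it contributes at most $2\beta$. The part $\{j\}$ occurs on the event that $j$ is the only mismatch in $B$. By the same lemma, applied to the single sample $S_j$, and by \eqref{eq:onepoint}, it contributes at most $\pi(j,B)$. Summing over $j$ and $B$, we obtain
\[
\Lambda(S,\eta)\le3\beta\,\E|\{B:B\text{ is active}\}|.
\]
There are $m/2^L\le qm/2$ roots, and each mismatch makes at most $L$ other blocks active. By \eqref{eq:strata}, the expected number of mismatches is at most $4h(\eta)/K\le4qm$. Thus $\Lambda(S,\eta)\le3\beta\cdot\frac92Lqm=108\,qL^3m/K$.
\end{proof}

\subsection{Minimal Leakage}

We now combine the attacks with the two samplers.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $0<\eps,\delta\le c$ and $0<q\le1$, put $m_0=\eps^{-2}\ln(1/\delta)$, and suppose that $C/q\le m_0\le n$.
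\begin{enumerate}
\item[(a)] Every $(\eps,\delta)$-accurate sampler satisfies $\Lambda_q(S)\ge c\,q\,m_0^2/n$.
\item[(b)] The uniform mask of size $\lfloor m_0\rfloor$ is $(\eps,\delta)$-accurate and satisfies $\Lambda_q(S)\le2m_0^2/n$.
\item[(c)] If also $n/m_0\ge C\ln^3(2/q)$, then some $(\eps,\delta)$-accurate sampler of size at most $3m_0$ satisfies
\[
\Lambda_q(S)\le C\,q\ln^3(2/q)\,\frac{m_0^2}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $g=\lceil C_1n/m_0\rceil\le(C_1+1)n/m_0$. Since $qm_0\ge C$, this $g$ is small enough for Lemma~\ref{lem:spread} and Proposition~\ref{prop:spread}, which together give the claim.

For (b), Hoeffding's inequality for sampling without replacement \cite{Hoeffding} shows that the fraction of mismatches errs by more than $\eps$ with probability at most $2e^{-2\eps^2\lfloor m_0\rfloor}\le\delta$. The leakage is bounded by Proposition~\ref{prop:uniform}.

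For (c), apply Proposition~\ref{prop:multiscale} with $m$ the least multiple of $2^L$ that is at least $2m_0$. Since $2^L\le4/q\le m_0$, we have $m\le3m_0$. The failure probability is at most $2\delta^2\le\delta$.
\end{proof}

\begin{theorem}\label{thm:size}
Let $1\le m\le n$ and $0<q\le1$, and let $\Lambda_q^*(n,m)$ be the infimum of $\Lambda_q(S)$ over all samplers of size $m$. Then
\[
\frac{c\,q}{\ln^{20}(2n/(qm))}\cdot\frac{m^2}{n}\le\Lambda_q^*(n,m)\le\frac{2m^2}{n}.
\]
If $qm\ge1$ and $n/m\ge C\ln^3(2/q)$, then also $\Lambda_q^*(n,m)\le Cq\ln^3(2/q)\,m^2/n$.
\end{theorem}

\begin{proof}
The first two bounds are Propositions~\ref{prop:arbitrary} and~\ref{prop:uniform}. For the last, round $m$ up to a multiple $m'\le5m$ of $2^L$, apply Proposition~\ref{prop:multiscale}, and publish only the first $m$ samples. Shortening the transcript cannot increase the leakage.
\end{proof}

\begin{corollary}\label{cor:threshold}
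Fix $0<q\le1$ and $0<\delta\le c$, and let $n\to\infty$. There are $(\eps_n,\delta)$-accurate samplers with $\Lambda_q(S)\to0$ if and only if $\eps_nn^{1/4}\to\infty$. There are $(\eps_n,\delta)$-accurate samplers with $\Lambda(S,0)\to0$ whenever $\eps_nn^{1/2}/\ln^{3/2}n\to\infty$.
\end{corollary}

\begin{proof}
If $\eps_n\le An^{-1/4}$ along a subsequence, for some constant $A$, then Theorem~\ref{thm:main}(a) with $\eps=An^{-1/4}$ bounds the leakage away from zero along that subsequence. For the two existence statements, we may decrease $\eps_n$ so that it tends to zero while the stated condition still holds. The first then follows from part (b). For the second, use part (c) with error rate $C/m_0$. This gives leakage $O(m_0\ln^3n/n)$, which tends to zero.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

At a constant rate of adversarial errors, the least leakage of accurate order-preserving sampling has order $m_0^2/n$, and uniform sampling attains it. The entropy loss of the exceptional constant output studied in \cite{AMRR} thus gives the right scale for the average loss in the full exchange.

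These results concern a classical model, and we have not optimized the constants. They are not a security proof for a quantum protocol, and they do not charge the parties for their secret seed. The lower bounds use the fact that the eavesdropper knows the order of the key when she chooses the errors. They do not cover protocols that permute the key afterwards or sample adaptively, and they do not describe the leakage conditional on passing a further test of the mismatch pattern.

Two gaps remain within the model. The first is the factor $\ln^3(2/q)$ between parts (a) and (c) of Theorem~\ref{thm:main}, together with the dependence on $q$ when $n/m_0$ is too small for part (c). The second is whether the logarithmic loss in Theorem~\ref{thm:size} can be removed, or whether a sampler that gives up accuracy can beat uniform sampling by an unbounded factor at a fixed error rate.

\end{document}
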